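# Wrong Trajectories, Right Samples: Conservation, Convergence, and a Case Study on Why Consistency Models Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models are motivated as one-step solvers of a probability flow ODE, yet students trained directly on that ODE solve it better and sample worse. Vouitsis et al. (2024) asked why. We answer with a *stopgrad conservation principle*: the consistency update conserves the distribution of the output, to second order in the residuals, even when the model cannot represent the flow map. At a stationary point with a free output head, $N$ residuals of size $\varepsilon$ cost $\sqrt N\varepsilon$ in Wasserstein distance, where earlier guarantees give $N\varepsilon$. We show that the closed-form training dynamics of Shen et al. (2026) remain valid *in law* under misspecification. On a frozen regular backbone, the sampling error is asymptotically at most the backbone's reconstruction error on clean data. Finally, we exhibit a model class in which direct distillation collapses to nearly a point. In the same class, consistency distillation samples accurately with polynomially many time steps, while tracking the ODE hardly better than an independent draw.

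## 1 Introduction

A consistency model sends each point of a probability flow trajectory to the trajectory's endpoint [1]. It is trained by regressing its prediction at one time on a stop-gradient (*stopgrad*) copy of its prediction at the next time. The usual justification is that this teaches the model to solve the ODE, and that an accurate solver is an accurate sampler.

However, Vouitsis et al. [2] tested this justification by regressing directly on ODE solutions. In their main comparison, ODE error fell from 0.29 to 0.25 while FID rose from 104 to 159. They posed the problem of explaining the reversal and listed three candidates: the latent decoder, an inaccurate teacher, and an unidentified inductive bias of the consistency objective. Existing guarantees [3–7] cannot detect such a bias, because they bound sampling error by ODE error.

Recently, Shen et al. [8] solved the dynamics of stopgrad flow map training at unlimited capacity. Labels enter the target affinely, so the update sees only their conditional mean. Training then becomes a transport equation, whose solution "hands off" from the true flow map to the initial model. We apply this mechanism to the *distribution* of the output, in models for which the true flow map is out of reach. We prove that the conjectured bias exists and that it produces the reversal by itself, with an exact teacher and no latent decoder. Our contributions are as follows.

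⋆ **We prove a stopgrad conservation principle** (§3). With a free head, consistency residuals add in squares. This improves the known Wasserstein bound by a factor of up to $\sqrt N$, and it is sharp. Any network ending in a linear layer satisfies an exact covariance identity.

⋆ **We show that the stopgrad is responsible** (§4). Direct distillation loses variance equal to its ODE error. The consistency loss without stopgrad gains at most a logarithmic factor over this.

⋆ **We show that the hand-off holds in law** (§5). A restricted model with a free head generates the same distribution as an unrestricted one at every training time.

⋆ **We prove an extreme form of the reversal** (§6), against every stationary point of direct distillation, including those with trained encoders.

## 2 Consistency Objectives: from Losses to Residuals

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P)$. We set $\operatorname{Var}Y=\|Y-\mathbb EY\|^2$.

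**Paths.** A *path* is a family $(X_t)_{t\in[0,1]}$ in $L^2$ with $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p$, the data law. Let $V=\operatorname{Var}X_1$. Two paths are standard.

- The *training path* is $X_t=(1-t)X_0+tX_1$ with independent endpoints. It defines the velocity $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$.
- The *teacher path* solves $\dot X_t=v(t,X_t)$. It has the same marginals, and $X_1$ is the exact ODE solution started at $X_0$.

**Objectives.** Fix a grid $0=t_0<\dots<t_N=1$. Define
$$Y_k=F_\theta(t_k,X_{t_k})\ \ (k<N),\qquad Y_N=X_1,\qquad R_k=Y_{k+1}-Y_k,\qquad \ell_k=\|R_k\|^2 .$$
The generated sample is $Y_0$. With sums over $0\le k<N$, we compare
$$\mathcal L_{\rm CM}=\tfrac12\sum_k\|Y_k-\mathrm{SG}\{Y_{k+1}\}\|^2,\qquad \mathcal L_{\rm full}=\tfrac12\sum_k\|Y_k-Y_{k+1}\|^2,\qquad \mathcal L_{\rm dir}=\tfrac12\sum_k\|Y_k-X_1\|^2 .$$
The first is consistency training on the training path and consistency distillation on the teacher path. The third, on the teacher path, is direct distillation. The squared loss, the unit weights and (approximately) the boundary rule $Y_N=X_1$ are the choices made in [2].

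> **Definition 1 (Stationary point).** The tangent space $\mathcal T$ at $\theta$ consists of the $L^2$ directional derivatives $h=(h_k)_{k<N}$ of $(Y_k)_{k<N}$ with respect to $\theta$. A point is stationary if the first variation vanishes on $\mathcal T$. Following [8], terms under $\mathrm{SG}$ are held fixed, so $\delta\mathcal L_{\rm CM}[h]=-\sum_k\langle R_k,h_k\rangle$.

> **Definition 2 (Heads).** The model has an *affine head* if $(\chi(Y_k))_k\in\mathcal T$ for every affine $\chi:\mathbb R^d\to\mathbb R^d$. It has a *free head* if this holds for every Lipschitz $\chi$. The head is *time-conditioned* if each entry of these tuples can also be perturbed alone.

Every network that ends in a linear layer with bias has an affine head. A model $H\circ\Phi$ with unrestricted $H$ has a free head, however much information the backbone $\Phi$ discards.

**Errors.** We track the ODE error (so named on the teacher path), the sampling error and the variance deficit:
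$$\mathcal E=\|Y_0-X_1\|^2,\qquad \mathcal W=W_2(\operatorname{Law}Y_0,p),\qquad \mathcal D=V-\operatorname{Var}Y_0 .$$
The triangle inequality gives
$$\big|\sqrt V-\sqrt{V-\mathcal D}\big|\ \le\ \mathcal W\ \le\ \sqrt{\mathcal E}\ \le\ \sum_k\sqrt{\ell_k}. \tag{1}$$
Earlier guarantees pass through the middle inequality.

## 3 Stopgrad Conservation Principle

Call $\psi:\mathbb R^d\to\mathbb R$ *1-smooth* if its gradient is 1-Lipschitz. The next theorem holds for every path and assumes nothing about the flow map.

> **Theorem 1 (Stopgrad Conservation Principle).** For every $\theta$, every 1-smooth $\psi$ and every $h\in\mathcal T$,
> $$\big|\mathbb E\psi(X_1)-\mathbb E\psi(Y_0)+\delta\mathcal L_{\rm CM}[h]\big|\le\tfrac12\sum_k\ell_k+\sum_k\sqrt{\ell_k}\,\|\nabla\psi(Y_k)-h_k\|. \tag{2}$$
> At every stationary point of $\mathcal L_{\rm CM}$:
>
> **(a)** With an affine head, $\mathbb EY_0=\mathbb EX_1$ and $\operatorname{Cov}X_1-\operatorname{Cov}Y_0=\sum_k\mathbb E[R_kR_k^\top]$. In particular $\mathcal D=\sum_k\ell_k$.
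>
> **(b)** With a free head, $\mathcal W^2\le\sum_k\ell_k$.
>
> **(c)** If $\alpha=\sup_{\psi\text{ 1-smooth}}\inf_{h\in\mathcal T}\max_k\|\nabla\psi(Y_k)-h_k\|$ is finite, then $\mathcal W^2\le2\sum_k\ell_k+4\alpha\sum_k\sqrt{\ell_k}$.

Appendix A has the proof. In the direction $h_k=\nabla\psi(Y_k)$, the semi-gradient telescopes into the gap between data and samples under the test function $\psi$. The output layer therefore supplies the test functions that a discriminator would otherwise supply. Part (c) covers finite heads.

Suppose that each residual has size $c/N$, where misspecification keeps $c$ away from zero. Then (1) gives only $\mathcal W\le c$, while part (b) gives $\mathcal W\le c/\sqrt N$. In §4.3 and §5 we prove that $\sum_k\ell_k\to0$ in concrete misspecified classes.

Part (b) is sharp. Take $p=\mathcal N(0,I_N)$ on the teacher path, where $X_t$ is a multiple of $X_0=X_1$. Let step $k$ see only the first $k$ coordinates. At the stationary point every $\ell_k=1$ and $Y_0=0$, so $\mathcal W^2=N$.

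**Conservation without convergence.** Semi-gradient updates need not converge, but the second-moment identity also holds on average along training. Let $Y_k=AZ_k$ for $k<N$, with bounded features $Z_k$. At iteration $j$, draw a fresh path and a uniform $k$, put $(R,Z)=(R_k,Z_k)$, and take the SGD step $A_{j+1}=A_j+\eta RZ^\top$. Earlier layers may be updated by any rule.

> **Proposition 1 (SGD).** Let $\Sigma_j$ be the second-moment matrix of the generator at iteration $j$, and $\Sigma^*$ that of $p$. Then
> $$\frac1J\sum_{j<J}\mathbb E[\Sigma^*-\Sigma_j]=\frac NJ\sum_{j<J}\mathbb E\big[(1-\eta|Z|^2)RR^\top\big]+\frac N{\eta J}\,\mathbb E\big[A_JA_J^\top-A_0A_0^\top\big].$$

The last term vanishes as $J\to\infty$ whenever the last layer stays bounded in mean square.

## 4 Stationary Points of the Three Objectives

We now compare the objectives for models with a time-conditioned affine head. The proofs are in Appendix B.

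### 4.1 Direct distillation

> **Proposition 2.** Every stationary point of $\mathcal L_{\rm dir}$ has $\mathcal D=\mathcal E$.

This is the classical regression to the mean. All of the ODE error appears as missing variance.

### 4.2 Consistency without the stopgrad

> **Proposition 3.** Every stationary point of $\mathcal L_{\rm full}$ has
> $$\mathcal D=\sum_k\big(2(N-k)-1\big)\ell_k\ \ge\ \frac{\mathcal E}{1+\frac12\ln(2N)} .$$

The losses $\mathcal L_{\rm full}$ and $\mathcal L_{\rm CM}$ take identical values. The stopgrad alone reduces the weights $2(N-k)-1$ to the unit weights of Theorem 1(a).

### 4.3 Consistency with the stopgrad

Let $Z_t=\Phi(t,X_t)\in\mathbb R^m$ be finitely many frozen features, one of them constant. Let $Y_k=A_kZ_{t_k}$ on the uniform grid.

> **Corollary 1 (Reversal for finite feature models).** Suppose that $\|Z_t-Z_s\|\le L|t-s|$, that $\mathbb E[Z_tZ_t^\top]\succeq\lambda I$ with $\lambda>0$, and that $X_1$ is a linear function of $Z_1$. Then $\mathcal L_{\rm CM}$ and $\mathcal L_{\rm dir}$ each have one stationary point, and $\mathcal D_{\rm CM}\le L^2V/(\lambda N)$. If $\mathcal E_{\rm dir}>0$ and $N>L^2V/(\lambda\mathcal E_{\rm dir})$, then
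> $$\mathcal E_{\rm dir}<\mathcal E_{\rm CM}\qquad\text{and}\qquad\mathcal D_{\rm CM}<\mathcal D_{\rm dir}.$$

So the reversal occurs for *every* misspecified model of this kind once the grid is fine enough.

## 5 Convergence of Semi-Gradient Flow in Law

We turn to training dynamics and to the full distribution. Let $\tau$ be training time and $Y(\tau,t)=F_\tau(t,X_t)$. The Eulerian semi-gradient flow of [8], with destination time 1, is $\partial_\tau F=(1-t)(\partial_tF+\partial_xF\,v)$. Equivalently, $\partial_\tau Y=(1-t)\,\mathbb E[\partial_tY\mid X_t]$.

A restricted model can move only within a closed subspace $\mathcal S_{\tau,t}\subset L^2$. With $\Pi_{\tau,t}$ the orthogonal projection onto it, the flow becomes
$$\partial_\tau Y=(1-t)\,\Pi_{\tau,t}\,\partial_tY. \tag{3}$$
When $\mathcal S_{\tau,t}$ is the tangent space of a separately parameterized time-$t$ model, this is the natural semi-gradient flow. The subspaces may depend on $\tau$, so features may be learned. By a solution we mean a $C^1$ map $[0,\infty)\times[0,1)\to L^2$.

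> **Theorem 2 (Hand-off in law).** Let $Y$ solve (3), and put $s_\tau(t)=1-e^{-\tau}(1-t)$. If $\psi$ is 1-smooth and $\nabla\psi(Y(\tau,t))\in\mathcal S_{\tau,t}$ for all $(\tau,t)$, then
> $$\mathbb E\psi(Y(\tau,t))=\mathbb E\psi\big(Y(0,s_\tau(t))\big).$$
> If the condition holds for all such $\psi$, as with a free head, then $Y(\tau,t)$ and $Y(0,s_\tau(t))$ have the same law. If also $\|Y(0,t)-X_1\|\le c(1-t)$, then $\mathcal W\le ce^{-\tau}$.

The right-hand side does not involve the subspaces. The law is exactly the one generated by the unrestricted learner of [8] from the same initialization. Capacity affects only which noise is paired with which sample.

**Frozen backbones.** Theorem 2 assumes a solution. We now construct one, and treat finite grids, when the features $Z_t=\Phi(t,X_t)\in\mathbb R^m$ are frozen and the head is unrestricted at each time. Here $\Pi_t=\mathbb E[\,\cdot\mid Z_t]$.

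> **Definition 3 (Regular backbone).** The backbone is *regular* if:
>
> 1. as a curve in $L^2$, $Z$ is continuous on $[0,1]$ and $C^1$ on $[0,1)$, with $\int_0^1\|\dot Z_t\|\,dt<\infty$;
> 2. the *feature velocity* $\bar v(t,z)=\mathbb E[\dot Z_t\mid Z_t=z]$ has a version with $\bar v$ and $\partial_z\bar v$ continuous on $[0,1)\times\mathbb R^m$.
>
> It is *Lipschitz regular* if, in addition, $\partial_z\bar v$ is bounded on $[0,s]\times\mathbb R^m$ for each $s<1$.

For bounded data, every linear encoder is Lipschitz regular. Every $C^1$ backbone with bounded derivatives becomes regular once any amount of Gaussian feature noise, shared across times, is added (Lemma 1). Let $\Psi(t,s,z)$ be the flow of $\bar v$ from time $t$ to time $s$.

> **Proposition 4 (Closed form).** Let the backbone be Lipschitz regular. Let $H_0$ be $C^1$, with $|\partial_zH_0|\le C$ and $|\partial_tH_0|\le C(1+|z|)$. The unique solution of (3) with $Y(0,t)=H_0(t,Z_t)$ is
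> $$Y(\tau,t)=H_0\big(s_\tau(t),\,\Psi(t,s_\tau(t),Z_t)\big).$$

The student thus solves a different ODE, namely the one visible to its own features. That ODE also transports the right marginals.

> **Theorem 3 (Sampling is as good as reconstruction).** For a frozen backbone and any grid, the functional semi-gradient flow of $\mathcal L_{\rm CM}$ converges from every initialization to its unique stationary point. If the backbone is regular, then as the mesh tends to zero,
> $$\limsup\mathcal W^2\le\limsup\mathcal D\le\big\|X_1-\mathbb E[X_1\mid Z_1]\big\|^2 .$$
> For direct distillation, $\mathcal D=\|X_1-\mathbb E[X_1\mid Z_0]\|^2$ on every grid.

Appendix C proves these three results. Direct distillation is limited by what the features retain about the *noise*. Consistency distillation is limited only by what they retain about the *data*.

Theorem 3 also applies to each output block separately. For bounded data, suppose a block has its own head, which sees a set of input coordinates containing that block. Then its marginal law is asymptotically exact. This covers local and causal receptive fields, though it says nothing about the joint law of the blocks.

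## 6 Case Study: Distilling through a Bottleneck

Let $\mathcal F_m$ consist of the models $F(t_k,x)=H_k(B_kx)$, with $B_k\in\mathbb R^{m\times d}$ and arbitrary heads $H_k$. This class contains every network whose input passes through a first layer of width $m$. We use the exact teacher path.

> **Theorem 4 (Separation).** Let $d\ge2$ and let $p$ be uniform on the basis vectors $e_1,\dots,e_d$, so that $V=1-1/d$. Put $\omega=(3m+2)/d+(\ln d)^{3/2}/\sqrt d$.
>
> **(a)** Every stationary point of $\mathcal L_{\rm dir}$ in $\mathcal F_m$, including any global minimizer, has $\mathcal E\le V$ and $\mathcal W\ge\sqrt V-\sqrt\omega$.
>
> **(b)** On every grid, every stationary point of $\mathcal L_{\rm full}$ in $\mathcal F_m$ has $\mathcal W\ge(V-\omega)/(2+\ln 2N)$.
>
> **(c)** Freeze the single feature $b\cdot x$ with $b\propto(1,2,\dots,d)$. For each $\varepsilon\in(0,1)$ there is an explicit grid with $N=O(d^8\varepsilon^{-9})$ on which the semi-gradient flow of $\mathcal L_{\rm CM}$ converges to a model with
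> $$\mathcal W\le\varepsilon\qquad\text{and}\qquad\mathcal E\ge2V-2\varepsilon-3\sqrt\omega .$$

The proof is in Appendix D. For scale, always outputting the mean gives $\mathcal W=\sqrt V$, and an independent data sample gives $\mathcal E=2V$. So for $m=o(d)$, the best ODE solver in the class samples about as badly as a constant. The consistency model has nearly twice its ODE error and samples almost perfectly. Without the stopgrad, the same accuracy needs $N\ge e^{\Omega(1/\varepsilon)}$.

One-hot data is needed only to rule out trained encoders. For any finite dataset and a frozen random direction $b$, the same conclusions hold with $\omega$ replaced by a quantity of mean at most $V/d$ (Remark 1).

**An exactly solvable example.** Let $p=\mathcal N(0,e_1e_1^\top)$ in $\mathbb R^2$, and freeze $b=(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta<\pi/2$. All three objectives give $Y_0=c\,(b\cdot X_0)\,e_1$, with the gains below (Appendix E).

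| Objective | Gain $c$ as $N\to\infty$ | ODE error $\mathcal E$ | Sampling error $\mathcal W$ |
|---|---|---|---|
| Direct | $\cos\vartheta$ | **0.750** | 0.500 |
| Consistency, no stopgrad | $1/\cosh\vartheta$ | 0.766 | 0.375 |
| Consistency, stopgrad | $1$ | 0.995 | **0.005** |

*Table 1: Errors evaluated from the closed forms at $\vartheta=\pi/3$ and $N=100$. The two rankings are opposite.*

## 7 Related work

**Guarantees for consistency models and flow maps.** Lyu et al. [3] and Chen et al. [4] bound sampling error by summed residuals, which gives a term of order $N\varepsilon$. Boffi et al. [5] prove continuous-time analogues. These bounds do not require stationarity, and Theorem 1 uses stationarity to gain the factor $\sqrt N$. Li et al. [6] and Wang et al. [7] analyze stopgrad training itself, through its distance to the true flow map. In Theorem 4(c) that distance is of order one, so no such bound can give the result.

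The hand-off formula and its proof by characteristics are due to Shen et al. [8]. Nath et al. [9] obtained the formula as well. An energy identity along characteristics is applied to the *error* in [7, 9], whereas we apply general test functions to the *output*.

**Regression and blur.** The trade-off between squared error and realism, including the factor 2, is due to Blau and Michaeli [10]. Zhu et al. [11] show that ODE regression into a causal student yields a blurred conditional mean. They extend this argument informally to consistency distillation and report poor videos in that setting. Theorem 3 shows that, in the population and fine-grid limit, the argument does not extend to single-frame marginals. It leaves open the coherence between frames.

**Products of projections.** That many small projections carry a vector without shrinking it is the dragging form of the quantum Zeno effect [12]. Cherny and Grigoriev [13] use chains of conditional expectations to move between equidistributed variables. Conditional mean velocities are known to preserve marginals [14, 15]. Temporal-difference learning with aliased states is known to solve an averaged Markov model [16]. The last fact is a source of bias for value estimation, and our results show that it is what protects a sampler.

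## 8 Discussion

The consistency objective has the inductive bias that Vouitsis et al. suspected. When the model cannot match the teacher's pairing of noise with data, direct regression gives up the distribution to approximate the pairing. The stopgrad update gives up the pairing and keeps the distribution. ODE error is therefore an unreliable way to rank distillation methods at limited capacity.

**Limitations.** We do not claim that this is the only effect in the experiments of [2]. Those use low-rank adapters, perceptual metrics and guided teacher steps whose marginals need not form a path. Apart from Proposition 1, our results concern population updates. Exactness of the full law needs a free head, since an affine head controls only two moments. With learned features, Theorem 2 assumes that a solution exists. Theorem 3 gives no rate, and the exponents in Theorem 4 are not optimized.

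## A Proof of the Conservation Principle

**Proof of Theorem 1.** For 1-smooth $\psi$,
$$|\psi(Y_{k+1})-\psi(Y_k)-\nabla\psi(Y_k)\cdot R_k|\le\tfrac12|R_k|^2 .$$
Take expectations and sum over $k$. The first two terms telescope to $\mathbb E\psi(X_1)-\mathbb E\psi(Y_0)$. The linear terms sum to
$$\sum_k\langle\nabla\psi(Y_k),R_k\rangle=-\delta\mathcal L_{\rm CM}[h]+\sum_k\langle\nabla\psi(Y_k)-h_k,R_k\rangle .$$
Cauchy–Schwarz gives (2).

(a) Stationarity in constant and linear directions gives $\sum_k\mathbb ER_k=0$ and $\sum_k\mathbb E[R_kY_k^\top]=0$. The first equation says $\mathbb EY_0=\mathbb EX_1$. For the covariance, sum the expectations of
$$Y_{k+1}Y_{k+1}^\top-Y_kY_k^\top=R_kY_k^\top+Y_kR_k^\top+R_kR_k^\top. \tag{4}$$

(b) Let $\psi$ be convex with Lipschitz gradient. Convexity and stationarity give
$$\mathbb E\psi(X_1)-\mathbb E\psi(Y_0)\ge\sum_k\langle\nabla\psi(Y_k),R_k\rangle=0 .$$
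Every finite convex function is the increasing limit of its Moreau envelopes, which are convex with Lipschitz gradients. So $\mathbb E\psi(Y_0)\le\mathbb E\psi(X_1)$ for all convex $\psi$. By Strassen's theorem [17], two laws ordered in this way have a coupling $(Y,X)$ with $\mathbb E[X\mid Y]=Y$. Using (a),
$$\mathcal W^2\le\|X-Y\|^2=\|X\|^2-\|Y\|^2=\sum_k\ell_k .$$

(c) By (2), every 1-smooth $\psi$ satisfies $\mathbb E\psi(X_1)-\mathbb E\psi(Y_0)\le\frac12\sum_k\ell_k+\alpha\sum_k\sqrt{\ell_k}$. It remains to find one whose gap is at least $\mathcal W^2/4$. That one exists is the inequality of [18], and we include a short proof.

Let $(Y,X)$ be an optimal coupling. By cyclical monotonicity there is a proper lower semicontinuous convex $u$ with $u(Y)+u^*(X)=X\cdot Y$ almost surely. Let $e(z)=\min_y\{u(y)+\frac12|z-y|^2\}$, and define $\tilde e$ likewise from $u^*$. Both are convex, and Moreau's identity gives $e(z)+\tilde e(z)=\frac12|z|^2$. Define
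$$2\psi(y)=e(2y)-|y|^2=|y|^2-\tilde e(2y).$$
Both functions $\frac12|y|^2\pm\psi$ are convex, so $\psi$ is 1-smooth. Testing the minima at $Y$ and at $X$ gives $2\psi(Y)\le u(Y)-\frac12|Y|^2$ and $2\psi(X)\ge\frac12|X|^2-u^*(X)$. Hence $\psi(X)-\psi(Y)\ge\frac14|X-Y|^2$. ∎

**Proof of Proposition 1.** Since $A_jZ=Y_k$, identity (4) gives
$$\eta^{-1}\big(A_{j+1}A_{j+1}^\top-A_jA_j^\top\big)=Y_{k+1}Y_{k+1}^\top-Y_kY_k^\top-(1-\eta|Z|^2)RR^\top .$$
Condition on the past and average over $k$ and the path. The first two terms on the right become $(\Sigma^*-\Sigma_j)/N$. Take expectations and sum over $j$. ∎

## B Proofs for the Three Objectives

**Proof of Proposition 2.** Perturb only $Y_0$, first by a constant and then by $Y_0$ itself. This shows that $X_1-Y_0$ has mean zero and is orthogonal to $Y_0$. Hence $V=\operatorname{Var}Y_0+\mathcal E$. ∎

**Proof of Proposition 3.** Put $R_{-1}=0$. Perturbing only $Y_k$ gives $\langle R_k-R_{k-1},h_k\rangle=0$. Constant directions give $\mathbb ER_k=0$ for all $k$.

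Let $a_k=\langle Y_k,R_k\rangle$. The direction $h_k=Y_k$ gives $a_0=0$ and $a_k=\langle Y_k,R_{k-1}\rangle=a_{k-1}+\ell_{k-1}$. Therefore
$$\mathcal D=\|Y_N\|^2-\|Y_0\|^2=\sum_k(2a_k+\ell_k)=\sum_k\big(2(N-k)-1\big)\ell_k .$$
By (1) and Cauchy–Schwarz, $\mathcal E\le\mathcal D\sum_{i=1}^N(2i-1)^{-1}\le\mathcal D\,(1+\frac12\ln2N)$. ∎

**Proof of Corollary 1.** Let $\Pi_k$ project onto $\{AZ_{t_k}\}$. The stationarity equations are $Y_k=\Pi_kY_{k+1}$ for $\mathcal L_{\rm CM}$ and $Y_k=\Pi_kX_1$ for $\mathcal L_{\rm dir}$. Each has one solution.

These projections preserve means and do not increase variance. So for $\mathcal L_{\rm CM}$ we can write $Y_{k+1}-\mathbb EX_1=AZ_{t_{k+1}}$ with $\lambda|A|_F^2\le V$. Comparing the projection with the candidate $\mathbb EX_1+AZ_{t_k}$ gives
$$\ell_k\le\|A(Z_{t_{k+1}}-Z_{t_k})\|^2\le\frac{L^2V}{\lambda N^2}.$$
Theorem 1(a) now bounds $\mathcal D_{\rm CM}$. For the stated $N$, Proposition 2 gives $\mathcal D_{\rm CM}<\mathcal E_{\rm dir}=\mathcal D_{\rm dir}$. The two outputs therefore differ, and $\mathcal E_{\rm CM}=\mathcal E_{\rm dir}+\|Y_0^{\rm CM}-Y_0^{\rm dir}\|^2>\mathcal E_{\rm dir}$. ∎

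## C Proofs for Convergence in Law

We use two standard facts.

**Chain rule.** Let $Z$ be $C^1$ in $L^2$, and let $K(\nu,z)$ be $C^1$ with $|\partial_zK|\le C$ and $|\partial_\nu K|\le C(1+|z|)$, locally uniformly in $\nu$. Then $K(\nu,Z_t)$ is $C^1$ in $L^2$, with the usual derivatives. This follows from dominated convergence.

**Existence of characteristics** [19, Proposition 8.1.8]. Let a weakly continuous curve of probability laws $\mu_t$, $t\in[0,s]$, solve the continuity equation for a field $\bar v$. Suppose $\bar v$ is locally bounded and locally Lipschitz in $z$, uniformly in $t$, and $\int_0^s\int|\bar v|\,d\mu_t\,dt<\infty$. Then for $\mu_0$-almost every starting point the ODE has a solution on all of $[0,s]$, and its flow carries $\mu_0$ to $\mu_t$.

For a regular backbone, the laws of $Z_t$ meet these conditions for every $s<1$, in either direction of time. Indeed $\frac d{dt}\mathbb E\chi(Z_t)=\mathbb E[\nabla\chi(Z_t)\cdot\bar v(t,Z_t)]$ for test functions $\chi$, and $\mathbb E|\bar v(t,Z_t)|\le\|\dot Z_t\|$.

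> **Lemma 1.** Let $p$ have bounded support, and use either standard path.
>
> (i) Every linear encoder $Z_t=BX_t$ is Lipschitz regular. (We take the rows of $B$ orthonormal, which does not change the model class.)
>
> (ii) Let $\Phi$ be $C^1$ with bounded derivatives, let $\sigma>0$, and let $\zeta$ be an independent standard Gaussian. Then $Z_t=\Phi(t,X_t)+\sigma\zeta$ is regular.

*Proof.* On the training path, $v(t,x)=(\mathbb E[X_1\mid X_t=x]-x)/(1-t)$. The posterior mean is bounded and smooth for $t<1$, and its Jacobian is $t(1-t)^{-2}$ times the bounded posterior covariance. So the teacher path exists on $[0,1)$, is $C^1$ in $L^2$, and has the same marginals as the training path. By Jensen's inequality, its $L^2$ speed is at most the constant speed of the training path. It therefore converges as $t\to1$, almost surely and in $L^2$, to a variable with law $p$. This gives the first condition of Definition 3 in both cases.

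(i) The field $\bar v(t,z)=\mathbb E[Bv(t,X_t)\mid BX_t=z]$ depends only on the marginals, so it can be computed on the training path. There it is the velocity $v$ for the bounded data $BX_1$, to which the previous paragraph applies.

(ii) Put $A_t=\Phi(t,X_t)$, and let $\varphi_\sigma$ be the density of $\sigma\zeta$. Then
$$\bar v(t,z)=\mathbb E[\dot A_t\,\varphi_\sigma(z-A_t)]\big/\mathbb E[\varphi_\sigma(z-A_t)].$$
The denominator is positive. Both expectations and their $z$-derivatives are jointly continuous, because $\varphi_\sigma$ and $\nabla\varphi_\sigma$ are bounded and Lipschitz. ∎

**Proof of Theorem 2.** The function $g(\tau,t)=\mathbb E\psi(Y(\tau,t))$ is $C^1$. Since $\Pi_{\tau,t}$ is self-adjoint and fixes $\nabla\psi(Y)$,
$$\partial_\tau g=(1-t)\langle\nabla\psi(Y),\Pi_{\tau,t}\partial_tY\rangle=(1-t)\,\partial_tg .$$
This is the transport equation solved in [8]. Because $\partial_rs_r(t)=1-s_r(t)$, the function $r\mapsto g(\tau-r,s_r(t))$ is constant on $[0,\tau]$. This proves the identity. Multiples of 1-smooth functions include $C_c^\infty$, so they determine the law. Finally, $\mathcal W\le\|Y(0,s_\tau(0))-X_1\|\le ce^{-\tau}$. ∎

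**Proof of Proposition 4.** Let $K(t,s,z)=H_0(s,\Psi(t,s,z))$. By Grönwall's inequality it satisfies the hypotheses of the chain rule. It is constant along trajectories in $(t,z)$, so $\partial_tK+\partial_zK\,\bar v=0$. For $Y=K(t,s_\tau(t),Z_t)$ we obtain
$$\partial_\tau Y=e^{-\tau}(1-t)\,\partial_sK,\qquad \partial_tY=e^{-\tau}\partial_sK+\partial_zK\,\big(\dot Z_t-\bar v(t,Z_t)\big).$$
The last term is affine in the label $\dot Z_t$ and has conditional mean zero, so (3) holds.

The difference of two solutions also solves (3), starts at zero, and lies in the range of $\Pi_t$. Theorem 2 with $\psi=\frac12|\cdot|^2$ shows that it vanishes. ∎

For finite grids we need a dragging estimate. If $U_k$ lies in the range of $\Pi_{t_k}$ for $i\le k<j$, then telescoping and contractivity give
$$\|\Pi_{t_i}\cdots\Pi_{t_{j-1}}U_j-U_i\|\le\sum_{k=i}^{j-1}\|\Pi_{t_k}(U_{k+1}-U_k)\|. \tag{5}$$

> **Lemma 2 (Dragging).** Let $U$ be a $C^1$ curve in $L^2$ with $\Pi_tU_t=U_t$ and $\Pi_t\dot U_t=0$. Then $\|U_t\|$ is constant, and
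> $$\|\Pi_{t_0}\cdots\Pi_{t_{j-1}}U_{t_j}-U_{t_0}\|\le\sum_{k<j}\int_{t_k}^{t_{k+1}}\|\dot U_t-\dot U_{t_k}\|\,dt .$$

*Proof.* The first claim follows from $\langle U_t,\dot U_t\rangle=0$. For the second, substitute $\Pi_{t_k}(U_{t_{k+1}}-U_{t_k})=\Pi_{t_k}\int_{t_k}^{t_{k+1}}(\dot U_t-\dot U_{t_k})\,dt$ into (5). ∎

**Proof of Theorem 3.** The claim for direct distillation follows from $Y_0=\Pi_0X_1$.

*Step 1 (training converges).* The semi-gradient flow is $\partial_\tau Y_k=\Pi_{t_k}Y_{k+1}-Y_k$. Its unique stationary point has
$$Y_0=PX_1,\qquad P=\Pi_{t_0}\cdots\Pi_{t_{N-1}} .$$
The error evolves by $e^{\tau(S-I)}$, where $(Se)_k=\Pi_{t_k}e_{k+1}$ and $e_N=0$. The map $S$ is a contraction in the norm $\max_k\|e_k\|$, and $S^N=0$. The error is therefore multiplied by at most $e^{-\tau}\sum_{i<N}\tau^i/i!$, which tends to zero.

*Step 2 (functions of $Z_1$ keep their norm).* We claim that $\|Pf\|\to\|f\|$ as the mesh tends to zero, for every square-integrable function $f$ of $Z_1$. By density and $\|P\|\le1$, we may assume $f=h(Z_1)$ with $h$ bounded and Lipschitz. Given $\epsilon>0$, choose $s\in(0,1)$ with $\operatorname{Lip}(h)\int_s^1\|\dot Z_t\|\,dt\le\epsilon$.

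Let $O$ be the open set of points at time $s$ whose $\bar v$-trajectory extends back to time 0. By existence of characteristics, $Z_s\in O$ almost surely. So we can choose $\tilde h\in C_c^1(O)$ with $\|\tilde h(Z_s)-h(Z_s)\|\le\epsilon$.

Define $K(t,z)=\tilde h(\Psi(t,s,z))$ where the flow is defined, and $K=0$ elsewhere. The trajectories through $\operatorname{supp}\tilde h$ sweep out a compact subset of the relatively open domain of the flow. Hence $K$ is $C^1$ with compact support in $[0,s]\times\mathbb R^m$, and $\partial_tK+\partial_zK\,\bar v=0$. The curve $U_t=K(t,Z_t)$ has $\dot U_t=\partial_zK\,(\dot Z_t-\bar v)$, so it satisfies the hypotheses of Lemma 2.

Let $t_j$ be the last grid point not exceeding $s$. We chain three estimates.

- By (5) applied to the variables $h(Z_{t_k})$, the vector $\Pi_{t_j}\cdots\Pi_{t_{N-1}}f$ is within $\epsilon+o(1)$ of $h(Z_{t_j})$.
- By continuity at $s$, $h(Z_{t_j})$ is within $\epsilon+o(1)$ of $U_{t_j}$.
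- By Lemma 2 and uniform continuity of $\dot U$, $\Pi_{t_0}\cdots\Pi_{t_{j-1}}U_{t_j}\to U_0$.

Thus $\|Pf-U_0\|\le2\epsilon+o(1)$. Since $\|U_0\|=\|U_s\|\ge\|f\|-2\epsilon$, the claim follows.

*Step 3 (conclusion).* Take $f=\mathbb E[X_1\mid Z_1]$. Then $\|P^*Pf-f\|^2\le2\|f\|^2-2\|Pf\|^2\to0$. Hence $\langle PX_1,Pf\rangle\to\langle X_1,f\rangle=\|f\|^2$, which gives $\liminf\|PX_1\|\ge\|f\|$. Since $P$ preserves means,
$$\limsup\mathcal D\le\|X_1\|^2-\|f\|^2=\|X_1-f\|^2 .$$
Theorem 1(a) and (b) give $\mathcal W^2\le\mathcal D$. ∎

## D Proof of the Separation

Put $r=t/(1-t)$ and $y_r=X_t/(1-t)$. For data points $x_j$ with probabilities $p_j$, the teacher ODE becomes
$$y_r'=\hat x_r,\qquad \hat x_r=\sum_jw_jx_j,\qquad w_j\propto p_j\exp\big(r\,x_j\cdot y_r-\tfrac12r^2|x_j|^2\big). \tag{6}$$
The variable $y_r$ has the law of $X_0+rX$, where $X\sim p$ is independent of $X_0$.

> **Lemma 3 (One feature suffices).** Let $p$ be supported on $n$ points of the unit ball. Let $b$ be a unit vector such that the numbers $a_j=b\cdot x_j$ increase with gaps at least $\gamma$. Set
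> $$r_*=\frac{12\sqrt n}{\gamma\varepsilon},\qquad M=\big\lceil(7/\varepsilon)^6n^2r_*^2(\sqrt d+r_*)\big\rceil .$$
> Use the grid $r_k=kr_*/M$ for $0\le k\le M$, followed by $t_{M+1}=1$. Then the stationary point of $\mathcal L_{\rm CM}$ on the feature $b\cdot X_t$ has $\mathcal W\le\varepsilon$.

*Proof.* Write $P=\Pi_{t_0}\cdots\Pi_{t_M}$, so that $Y_0=PX_1$.

*Step 1 (the quantile is dragged).* Let $z_r=b\cdot y_r$, and let $\Gamma$ and $\varphi$ be the standard normal distribution function and density. The variable $U_r=\sum_jp_j\Gamma(z_r-ra_j)$ is uniform on $(0,1)$ and is a strictly increasing function of $z_r$. Its derivative is
$$U_r'=\sum_jp_j\,\varphi(z_r-ra_j)\,(z_r'-a_j).$$
By the tower property, $\mathbb E[z_r'\mid z_r]$ is the average of the $a_j$ with weights proportional to $p_j\varphi(z_r-ra_j)$. Hence $\mathbb E[U_r'\mid z_r]=0$.

By (6), $z_r''$ is the covariance, under the weights $w_j$, of $a_j$ and $x_j\cdot y_r+r\,x_j\cdot\hat x_r-r|x_j|^2$. Since $|y_r|\le|X_0|+r$, we get $|z_r''|\le|X_0|+3r$. The bounds $|z_r'-a_j|\le2$, $|\varphi'|\le\frac14$ and $\varphi\le0.4$ then give, for $r\le r_*$,
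$$\|U_r''\|\le1+0.4(\sqrt d+3r)\le2(\sqrt d+r_*).$$
Lemma 2, applied in the variable $r$, yields
$$\|PU_{r_*}-U_0\|\le\beta:=(\sqrt d+r_*)\,r_*^2/M .$$

*Step 2 (so is its decoding).* Let $\tilde U_0,\dots,\tilde U_M$ be the Markov chain whose consecutive pairs have the laws of $(U_{r_k},U_{r_{k+1}})$. For bounded $q$, the variable $Pq(U_{r_*})$ equals $\mathbb E[q(\tilde U_M)\mid\tilde U_0=u]$ evaluated at $u=U_0$. Both ends of the chain are uniform, so
$$\mathbb E(\tilde U_M-\tilde U_0)^2=2\big\langle U_0-\tfrac12,\ U_0-PU_{r_*}\big\rangle\le\beta .$$

Let $Q(u)=x_j$ when $\sum_{i<j}p_i<u\le\sum_{i\le j}p_i$. Then $Q(U_r)\sim p$. If $Q(\tilde U_0)\ne Q(\tilde U_M)$, then either $\tilde U_0$ is within $\rho$ of a jump of $Q$, or $|\tilde U_M-\tilde U_0|\ge\rho$. With $\rho=(\beta/n)^{1/3}$, this has probability at most $2n\rho+\beta/\rho^2=3(n^2\beta)^{1/3}$. By Jensen's inequality,
$$\|PQ(U_{r_*})-Q(U_0)\|^2\le12(n^2\beta)^{1/3}\le12\varepsilon^2/49\le\varepsilon^2/4 .$$

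*Step 3 (the last interval).* Comparison with the training path gives $\|b\cdot\dot X_t\|\le\sqrt2$. Hence $\|b\cdot(X_1-X_{t_M})\|\le\sqrt2/r_*$. Let $I$ be the index of $X_1$, let $I'$ index the $a_j$ nearest to $b\cdot X_{t_M}$, and let $I''$ be the index of $Q(U_{r_*})$. Chebyshev's inequality gives $\mathbb P(I'\ne I)\le\pi_0:=8/(\gamma r_*)^2$.

Both $I'$ and $I''$ are nondecreasing functions of $z_{r_*}$, and $I''$ has the law of $I$. For each $j<n$, the events $\{I'\le j\}$ and $\{I''\le j\}$ are therefore nested, and their probabilities differ by at most $\pi_0$. So $\mathbb P(I''\ne I)\le n\pi_0$, and
$$\|X_1-Q(U_{r_*})\|^2\le4n\pi_0\le\varepsilon^2/4 .$$
Together with Step 2, this gives $\mathcal W\le\|PX_1-Q(U_0)\|\le\varepsilon$. ∎

> **Lemma 4 (No encoder predicts the teacher).** For one-hot data and every $B\in\mathbb R^{m\times d}$, we have $\kappa(B):=\operatorname{Var}\mathbb E[X_1\mid BX_0]\le\omega$.

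*Proof.* Here (6) reads $y_r'=\operatorname{softmax}(ry_r)$, which preserves the order of the coordinates. The limit $X_1$ is a basis vector, so $X_1=e_I$, where $I$ indexes the largest coordinate of $X_0$.

Let $\Lambda$ be the orthogonal projector onto the row space of $B$. Let $X_0'$ be a conditionally independent copy of $X_0$ given $\Lambda X_0$, with largest coordinate at $I'$. Then
$$\kappa(B)\le\|\mathbb E[e_I\mid BX_0]\|^2=\mathbb P(I=I').$$
The $i$th coordinates of $X_0$ and $X_0'$ have correlation $\Lambda_{ii}$, and $\sum_i\Lambda_{ii}\le m$. Choose $a$ with $1-\Gamma(a)=q:=(\ln d)/d$. If $I=I'$, then one of three events occurs.

- $\Lambda_{II}>1/3$. Since $I$ is uniform, this has probability at most $3m/d$.
- One of the two maxima is at most $a$. This has probability at most $2(1-q)^d\le2/d$.
- For some $i$ with $\Lambda_{ii}\le1/3$, both $i$th coordinates exceed $a$.

For the third event we use Gaussian hypercontractivity [20, Chapter 11]. Standard Gaussians with correlation $\varrho\in[0,1]$ both lie in a given set of measure $q$ with probability at most $q^{2/(1+\varrho)}$. The third event thus has probability at most $dq^{3/2}$. The three bounds sum to $\omega$. ∎

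**Proof of Theorem 4.** Fix a model in $\mathcal F_m$, and put $\sigma^2=\operatorname{Var}Y_0$ and $\kappa=\kappa(B_0)\le\omega$. Since $Y_0$ is a function of $B_0X_0$, Cauchy–Schwarz gives
$$\mathcal E\ge V+\sigma^2-2\sigma\sqrt\kappa=V-\kappa+(\sigma-\sqrt\kappa)^2. \tag{7}$$

(a) By Proposition 2, $\mathcal E=V-\sigma^2\le V$. Then (7) gives $\sigma^2\le\omega$, and (1) gives the bound on $\mathcal W$.

(b) By (1) and $V\le1$, we have $\mathcal W\ge\mathcal D/2$. Apply Proposition 3 with $\mathcal E\ge V-\omega$.

(c) Convergence is Step 1 in the proof of Theorem 3. Lemma 3 with $n=d$ and $\gamma=d^{-3/2}$ gives $\mathcal W\le\varepsilon$ and $N=O(d^8\varepsilon^{-9})$. By (1), $\sigma\ge\sqrt V-\varepsilon$. Apply $x^2\ge2\sqrt Vx-V$ with $x=\sigma-\sqrt\kappa$ in (7). Since $\kappa\le V\le1$,
$$\mathcal E\ge2V-\kappa-2\sqrt V(\varepsilon+\sqrt\kappa)\ge2V-2\varepsilon-3\sqrt\omega .\qquad∎$$

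**Remark 1 (Arbitrary finite data).** For any finite dataset in the unit ball and any frozen separating direction $b$, the proof applies with $\kappa(b)$ in place of $\omega$ and the grid of Lemma 3. A uniformly random $b$ separates the data almost surely, and $\mathbb E_b\,\kappa(b)\le V/d$. To see the latter, choose $b$ uniformly from a Haar-random orthonormal basis. The coordinates of $X_0$ in that basis are independent, so the centered conditional expectations of $X_1$ given each coordinate are projections onto orthogonal subspaces. Their variances sum to at most $V$.

## E The Solvable Example

With $X_0=(\xi_1,\xi_2)$, the teacher path is $X_t=(\sigma_t\xi_1,(1-t)\xi_2)$, where $\sigma_t^2=t^2+(1-t)^2$. The normalized feature is
$$\hat Z_t=\xi_1\cos\vartheta_t+\xi_2\sin\vartheta_t,\qquad\tan\vartheta_t=(1-t)\tan\vartheta/\sigma_t .$$
The angle decreases from $\vartheta$ to 0. Choose the grid with equal angle increments $\Delta=\vartheta/N$. Each objective has a unique stationary point, because $\mathcal L_{\rm dir}$ and $\mathcal L_{\rm full}$ are strictly convex and Theorem 3 covers $\mathcal L_{\rm CM}$. We find it in the form $Y_k=c_k\hat Z_{t_k}e_1$ with $c_N=1$.

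- For $\mathcal L_{\rm dir}$, $c_0=\cos\vartheta$.
- For $\mathcal L_{\rm CM}$, $c_k=c_{k+1}\cos\Delta$, so $c_0=\cos^N\Delta$.
- For $\mathcal L_{\rm full}$, $c_0=c_1\cos\Delta$ and $2c_k=(c_{k-1}+c_{k+1})\cos\Delta$ for $0<k<N$. So $c_k=c_0\cosh(k\mu)$, where $\cosh\mu=1/\cos\Delta$, and $c_0=1/\cosh(N\mu)$.

In each case $\mathcal E=1+c_0^2-2c_0\cos\vartheta$ and $\mathcal W=1-c_0$, which gives Table 1.
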